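# WHEN FEW LOOPS SUFFICE: A FOURTH-ROOT LAW FOR CONTEXTUAL OPTIMIZATION WITH NESTED PROXIMAL LOWER LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

General-purpose methods for problems with $T$ nested contextual levels use one sampling loop per level, at a cost exponential in $T$. We determine how many nested loops are needed when each level minimizes a convex loss plus a quadratic pull toward the conditional mean response of the next level. With proximal access to the losses, polynomially bounded problem constants, and accuracy $e^{-T}\le\epsilon\le1/T$, the answer is $\Theta(T^{1/4}\log^{3/4}(1/\epsilon))$. At inverse-polynomial accuracy, the dimension-free sample complexity is $\exp(T^{1/4+o(1)})$. The lower bound holds, in sufficiently high dimension, for every adaptive algorithm that sees contexts only through their losses. The upper bound restarts progressive hedging in a metric that penalizes increments between levels, and it allows nonsmooth losses and arbitrarily dependent contexts. The same method approximates the optimal policy of a convex $T$-stage stochastic program with smooth, strongly convex adjustment costs using $\widetilde O(\sqrt T)$ loops. We do not show that this last bound is optimal.

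## 1 INTRODUCTION

In contextual stochastic bilevel optimization (CSBO), every sampled context has its own lower problem (Hu et al., 2023). Contexts are often nested: a region contains sites, a site contains users, and a history has many continuations. Let $\xi=(\xi_1,\dots,\xi_T)$ be a process with history $\xi_{[t]}$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\xi_{[t]}]$. We study

$$
\begin{aligned}
\min_{x\in\mathbb R^{d_x}}\quad&F(x):=\mathbb E\big[f(x,y^\star_1,\dots,y^\star_T;\xi)\big],\\
\text{where}\quad&y^\star_t:=\operatorname*{argmin}_{y\in\mathbb R^d}\Big\{\ell_t(x,y;\xi_{[t]})+\tfrac12\big|y-\beta\,\mathbb E_ty^\star_{t+1}\big|^2\Big\},\qquad y^\star_{T+1}:=0.
\end{aligned}\tag{1}
$$

The losses are convex in $y$, and $\beta\in(0,1]$. The main case is $\beta=1$.

For $T=1$, a linear term $-\langle x,y\rangle$ in the loss gives regularization-based meta-learning. For larger $T$, each group fits a model to its own loss and to the average model of its subgroups. Indicator losses give optimal stopping, $y_t^\star=\max\{g_t,\mathbb E_ty^\star_{t+1}\}$, and backward equations reflected in convex sets.

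Anonymous (2026) shows that single-loop methods which share one state across contexts solve a surrogate of CSBO, and repairs them with an occasional inner loop. Repeating this repair at every level gives $T$ nested loops, as does recursive multilevel Monte Carlo (Şen et al., 2026). This raises the question:

*Does every contextual level need its own sampling loop?*

For (1), about $T^{1/4}$ loops are both necessary and sufficient. The contributions are as follows.

- **A lower bound for all algorithms.** We measure the number of loops by a property of the sampled tree. For $\beta=1$ and $e^{-T}\le\epsilon\le1/T$, any algorithm that works in every dimension and sees contexts only through their losses needs $\Omega(T^{1/4}\log^{3/4}(1/\epsilon))$ loops. Its number of samples is exponential in this quantity.
- **A matching method.** Given proximal access and a polynomial second-moment bound, restarted progressive hedging attains this number of loops. It computes the lower responses, and it finds an $\epsilon$-stationary point when $F$ is smooth and $f$ is Lipschitz in the responses.
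- **Convex multistage programs.** The method also applies to jointly optimized stages coupled by smooth, strongly convex adjustment costs. For bounded conditioning of these costs and inverse-polynomial accuracy, it uses $\exp(\widetilde O(\sqrt T))$ samples in any dimension.

## 2 RELATED WORK

**Contextual and nested optimization.** Hu et al. (2023) solve CSBO with randomized inner loops. Rainforth et al. (2018) and Syed & Wang (2023) estimate repeatedly nested expectations. Şen et al. (2026) treat the corresponding optimization problem and estimate its objective with $O(\epsilon^{-2}\log^{2T-2}(1/\epsilon))$ scenarios for Lipschitz integrands. These methods nest once per level. They are preferable to ours when $T$ is fixed and $\epsilon\to0$.

**Avoiding deep nesting.** Beck et al. (2020) obtain polynomial cost when each level is an $O(1/T)$-Lipschitz perturbation of the identity. For optimal stopping with bounded rewards, Chen & Goldberg (2018) reach error $1/k$ with $k$ nestings. That guarantee requires at least $T$ nestings once $\epsilon\le1/T$.

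**Multistage stochastic programming.** Scenario-tree approximation and dynamic stochastic approximation have sample bounds exponential in $T$ (Lan & Zhou, 2021; Lan & Shapiro, 2024). Zhang & Jaillet (2025) run first-order methods in policy space and evaluate them along the observed path. Progressive hedging (Rockafellar & Wets, 1991; Rockafellar & Sun, 2019) alternates scenario-wise solves with conditional averaging. It is a form of the splitting methods of Lions & Mercier (1979) and Spingarn (1983).

**Relation to this work.** Several ingredients are classical. We use Shamir's (1979) secret sharing and the continuous contraction in doubled dimension found in Bezdek & Connelly (2002). We also use rotation by many projections, as in Hundal (2004), martingale penalties (Brown et al., 2010), and restarts of averaged splitting methods (Applegate et al., 2023). The new steps are a nearly lossless realization of iterated secret sharing by averages and projections, and the choice of metric and restart that produces the fourth root.

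## 3 FROM TWO LEVELS TO MANY: LOOP DEPTH AND A LOWER BOUND

We write $|\cdot|$ for Euclidean norms and $\|y\|^2=\mathbb E\sum_t|y_t|^2$. A trajectory $y$ is *adapted* if each $y_t$ is a function of $\xi_{[t]}$. Contexts take values in standard Borel spaces.

**Assumption 1.** *Each $\ell_t$ is jointly measurable, and is proper, closed and convex in $y$. For a known $D\ge1$, the responses satisfy $\|y^\star\|\le D$ at every $x$.*

### 3.1 Counting Loops

An algorithm may extend any history it has already drawn by a fresh conditional sample. Contexts enter only through their losses. For the lower bound, each sampled loss is revealed in full. For the upper bound, it suffices to evaluate the proximal maps of its positive multiples.

**Definition 1 (Loop depth).** *The histories drawn in a run form a finite tree rooted at the empty history. Assign 0 to each leaf. Assign to any other node the largest value among its children, plus 1 if this value occurs at least twice. An algorithm has loop depth at most $K$ if the value at the root is always at most $K$.*

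This value is the Strahler number of the tree (Flajolet et al., 1979). Drawing independent paths has depth 1, and adding an inner sampling loop at their nodes gives depth 2. By induction, a tree of value $K$ has at least $2^K$ leaves.

### 3.2 Failure of Shallow Methods

**Theorem 1 (Indistinguishable hierarchies).** *Let $m,K\ge1$ be integers, let $T>4m^3K$, and put*

$$A_\star=e^{-4K/m}\beta^{4m^3K}.$$

*For some finite $d$, there are two instances of (1) with the following properties.*

*(i) Assumption 1 holds with $D=\sqrt T$, and $f$ is 1-Lipschitz in $y$. The objective $F:\mathbb R\to\mathbb R$ is convex and 1-smooth, with $F(0)-\inf F\le1$.*

*(ii) The two responses $y_1^\star$ are deterministic and at distance at least $\sqrt2A_\star$.*

*(iii) Every algorithm of loop depth less than $K$ has the same output law on both instances. On one of them, $\mathbb E|\nabla F(\widehat x)|^2\ge A_\star^2/6$.*

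**Corollary 2 (Necessary loop depth).** *Let $\Lambda_0=\log(1/(4\epsilon))\ge8$. An algorithm that guarantees $\mathbb E|\nabla F(\widehat x)|^2\le\epsilon^2$ on these instances needs loop depth at least $K$, and at least $2^K$ samples in the worst case, where*

*(i) $K=\Omega(T^{1/4}\Lambda_0^{3/4})$ if $\beta=1$ and $\Lambda_0\le T-1$;*

*(ii) $K=\Omega((1-\beta)^{-1/4}\Lambda_0)$ if $\frac12\le\beta<1$ and $T>\Lambda_0/(1-\beta)$.*

The proofs are in Appendix A. A block of $4m^3$ levels stores a secret so that any single path through the block is independent of it. Averaging and projection recover the secret while losing only a fraction $O(1/m)$ of the amplitude. Stacking $K$ blocks forces $K$ loops. The signal survives when $K\approx m$, which gives $T\approx K^4$.

## 4 RESTARTED PROGRESSIVE HEDGING IN AN INCREMENT METRIC

### 4.1 The Restart Principle

Fix $x$ and put $\ell(y)=\sum_t\ell_t(x,y_t;\xi_{[t]})$ and $(Py)_t=\mathbb E_ty_t$. We seek an adapted solution of

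$$0\in\partial\ell(y^\star)+PG(y^\star)\quad\text{almost surely},\tag{2}$$

where $G(y;\xi)$ couples the levels and can be evaluated on any sampled path. Problem (1) has $G_t(y)=y_t-\beta y_{t+1}$.

For $\kappa\ge1$, define the deterministic $T\times T$ matrix $Q$ by

$$|y|_Q^2=\langle y,Qy\rangle=\sum_{t=1}^T|y_t-y_{t-1}|^2+\frac1\kappa|y|^2,\qquad y_0=0,$$

and set $\|y\|_Q^2=\mathbb E|y|_Q^2$. Note that $\kappa^{-1}I\preceq Q\preceq5I$.

**Assumption 2.** *For known $\chi,\kappa\ge1$:*

*(i) $G(\cdot;\xi)$ is $\chi$-Lipschitz, $\|G(0)\|\le\chi D$, and $\langle G(y)-G(y'),y-y'\rangle\ge|y-y'|_Q^2$.*

*(ii) $G_t(y;\xi)=G_t^-(y_{t-1},y_t;\xi_{[t]})+G_t^+(y_{t+1}-y_t;\xi_{[t+1]})$, where $G_t^+$ is $\chi$-Lipschitz and $G_T^+=0$.*

Appendix C verifies this assumption for both applications after rescaling.

Put $r=\chi\kappa^{1/4}$. On a single path, let $J(u)$ be the unique $y$ satisfying

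$$rQ(u-y)\in G(y)+\partial\ell(y).\tag{3}$$

Computing $J$ requires no further contexts.

Factor $Q=C^\top C$ with $C$ lower triangular. Both $C$ and $C^{-1}$ preserve adaptedness. Hence $\mathcal P=C^{-1}PC$ is the $\|\cdot\|_Q$-orthogonal projection onto adapted trajectories. The hedging step and the restart are

$$\mathcal H(u)=\mathcal PJ(u)+(I-\mathcal P)(u-J(u)),\qquad \mathcal R(y)=y+(rQ)^{-1}(I-P)G(y).\tag{4}$$

For adapted $y$, the multiplier $(I-P)G(y)$ is a martingale difference sequence. Its error is therefore weighted only by the diagonal of $Q^{-1}$. That diagonal is at most $\sqrt\kappa$, although the norm of $Q^{-1}$ can be of order $\kappa$. Hedging steps destroy the martingale structure, and each restart restores it.

### 4.2 The Algorithm

Each iterate is a procedure that can be evaluated on any path. To compute $(\widehat Pw)_t$, draw $N$ fresh continuations of $\xi_{[t]}$, evaluate $w$ independently on each, and average the $t$-th components. Set $\widehat{\mathcal P}=C^{-1}\widehat PC$.

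> **Algorithm 1** Restarted progressive hedging
>
> **Input:** number of phases $M$, phase length $n=\lceil4r\rceil$, batch size $N$
>
> $w\leftarrow0$
>
> **for** $j=1,\dots,M$ **do**
>
> $\quad$ $\bar y\leftarrow\widehat{\mathcal P}w$, $\quad u^0\leftarrow\bar y+(rQ)^{-1}(I-\widehat P)G(\bar y)$
>
> $\quad$ **for** $k=0,\dots,n-1$ **do**
>
> $\qquad$ Compute $y^k\approx J(u^k)$ by (8)
>
> $\qquad$ $u^{k+1}\leftarrow u^k-y^k+\widehat{\mathcal P}(2y^k-u^k)$
>
> $\quad$ $w\leftarrow\frac1n\sum_{k=1}^nu^k$
>
> **Output:** $\widehat y=\widehat{\mathcal P}w$

The output $\widehat y_t$ uses only $\xi_{[t]}$ and fresh simulations, so it is an implementable policy.

## 5 CONVERGENCE AND COMPLEXITY

### 5.1 Lower-Level Responses

Throughout, $0<\epsilon\le1$, and implicit constants are absolute.

**Theorem 3 (Fourth-root loop depth).** *Let $y^\star$ solve (2), let Assumptions 1 and 2 hold, and put $Z=4\chi\kappa TD/\epsilon$. With the parameters in Appendix B, Algorithm 1 satisfies $\|\widehat y-y^\star\|\le\epsilon$. Its loop depth is at most*

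$$K=O(\chi\kappa^{1/4}\log Z),$$

*and it uses $Z^{O(K)}$ samples and oracle calls, independently of $d$.*

**Corollary 4 (Proximal hierarchies).** *Under Assumption 1, put $\Lambda=\log(4TD/\epsilon)$. The responses in (1) can be computed with $\|\widehat y-y^\star\|\le\epsilon$ using loop depth at most*

$$K=O\Big(\Lambda\,\min\Big\{1+\frac T\Lambda,\ \frac1{1-\beta}\Big\}^{1/4}\Big)$$

*and $\exp(O(K\Lambda))$ samples and proximal evaluations.*

Next consider the jointly optimized problem

$$\min_{y\ \text{adapted}}\ \mathbb E\sum_{t=1}^T\Big[\ell_t(x,y_t;\xi_{[t]})+h_t(y_t-y_{t-1};\xi_{[t]})+\frac\mu2|y_t|^2\Big],\qquad y_0=0,\quad 0\le\mu\le1.\tag{5}$$

**Corollary 5 (Convex multistage programs).** *Suppose that (5) has a minimizer $y^\star$ with integrable costs and that Assumption 1 holds. Let each $h_t$ be 1-strongly convex and $L_h$-smooth, with computable gradients and $\sum_t\mathbb E|\nabla h_t(0)|^2\le D^2$. Put $\Lambda=\log(4L_hTD/\epsilon)$. Then $\|\widehat y-y^\star\|\le\epsilon$ is attained with loop depth at most*

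$$K=O\big(L_h\min\{\sqrt T,\mu^{-1/4}\}\,\Lambda\big)$$

*and $\exp(O(K\Lambda))$ samples and oracle calls.*

For bounded $L_h$, the usual bound for accelerated proximal gradient in policy space is $\widetilde O(\min\{T,\mu^{-1/2}\})$ nested averages. Corollary 5 replaces it by its square root.

### 5.2 Upper-Level Stationarity

**Corollary 6 (Stationarity and tightness).** *Suppose in addition that $f$ can be evaluated, is 1-Lipschitz in $y$, and satisfies $\operatorname{Var}f(x,y^\star;\xi)\le1$. Let $F$ be $L$-smooth with $F(0)-\inf F\le\Delta$, where $L,\Delta\ge1$.*

*Then $\mathbb E|\nabla F(\widehat x)|^2\le\epsilon^2$ is attained with $\operatorname{poly}(d_x,L,\Delta,1/\epsilon)$ calls to the method of Corollary 4 or 5 at accuracy $\epsilon^2/(16d_xL)$, and one additional loop.*

*In particular, consider (1) with $\beta=1$, unrestricted $d$, and $D,d_x,L,\Delta\le T$. For large $T$ and $e^{-T}\le\epsilon\le1/T$, the optimal loop depth is*

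$$\Theta\big(T^{1/4}\log^{3/4}(1/\epsilon)\big).$$

*For $\epsilon=T^{-c}$ with fixed $c\ge1$, the optimal number of samples is $\exp(T^{1/4+o(1)})$.*

If each $\ell_t$ is available only as a conditional mean of convex Lipschitz sample losses, stochastic subgradient steps can replace the proximal oracle. This adds one loop and a polynomial factor to the cost (Appendix B.3).

## 6 CONCLUSION

For proximal hierarchies, the number of nested sampling loops grows as the fourth root of the number of levels. The results concern oracle complexity, and the constants are too large to suggest immediate practical use. Three questions remain open here. The lower bound uses a very large dimension, so it does not settle fixed $d$. We have no matching lower bound for (5). Finally, the upper and lower bounds on the logarithm of the sample complexity differ by a factor $\log(1/\epsilon)$.

## A PROOFS FOR THE LOWER BOUND

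### A.1 Contraction by Projections

**Lemma 7.** *Let $(a_\sigma)$ and $(b_\sigma)$ be finite families in orthogonal subspaces. Suppose that the norm is constant within each family and that $|b_\sigma-b_\tau|\le|a_\sigma-a_\tau|$ for all $\sigma,\tau$. For an integer $q\ge2$, put $\varphi=\pi/(2q)$ and*

$$z^i_\sigma=\cos(i\varphi)\,a_\sigma+\sin(i\varphi)\,b_\sigma.$$

*For $1\le i\le q$, the projection of $z_\sigma^{i-1}$ onto $\cos\varphi\cdot\operatorname{conv}\{z^i_\tau\}_\tau$ is $\cos\varphi\cdot z^i_\sigma$.*

*Proof.* The angle subtraction formulas give

$$z^{i-1}_\sigma-\cos\varphi\,z^i_\sigma=\sin\varphi\,\big(\sin(i\varphi)a_\sigma-\cos(i\varphi)b_\sigma\big).$$

Equal norms give $\langle a_\sigma,a_\sigma-a_\tau\rangle=\frac12|a_\sigma-a_\tau|^2$, and likewise for $b$. The inner product of the displayed vector with $z^i_\sigma-z^i_\tau$ is therefore

$$\tfrac12\sin\varphi\,\sin(i\varphi)\cos(i\varphi)\big(|a_\sigma-a_\tau|^2-|b_\sigma-b_\tau|^2\big)\ge0.$$

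This is the variational inequality that characterizes the projection. □

### A.2 Proof of Theorem 1

**Step 1: a hidden Markov chain.** Put $q=2m^2$ and

$$k_j=j^2\quad(0\le j\le m),\qquad k_j=q-(2m-j)^2\quad(m\le j\le2m).$$

A *block* consists of $2m$ transitions. It starts from a secret $s$ in a finite set, which we identify with a subset of a prime field $\mathbb F_p$ with $p>q$. The field may change between blocks.

A state in phase $j<2m$ is a pair $(\rho,\psi)$. Here $\rho$ is a record and $\psi$ is a polynomial of degree at most $k_j$ with $\psi(0)=s$. In phase 0 the record is empty and $\psi\equiv s$.

To leave phase $j$, draw a uniform set $S\subseteq\{1,\dots,q\}$ of size $k_j$ and set $\rho'=(\rho,S,\psi|_S)$.

- If $j+1<2m$, the next state is $(\rho',\psi')$, where $\psi'$ is a fresh uniform polynomial of degree at most $k_{j+1}$ with $\psi'(0)=s$.
- If $j+1=2m$, the next state is phase 0 of a new block whose secret is $\rho'$.

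The values of such a uniform polynomial at $k_j$ nonzero points are uniform and independent of $s$. Since the polynomials are fresh, *the law of the final record of a block does not depend on its secret*.

Run $K$ blocks to obtain states $\sigma_0,\dots,\sigma_{2mK}$. The two instances differ only in the first secret $s_0\in\{0,1\}$. Below, states range over those reachable in either instance.

**Step 2: vectors attached to the states.** Take orthonormal vectors $e(g,\rho,i,v)$. For a state $\sigma=(\rho,\psi)$ at time $g$, put

$$a(\sigma)=q^{-1/2}\sum_{i=1}^qe(g,\rho,i,\psi(i)).$$

If $\sigma$ is in phase $j$ and $\sigma'$ is its successor, put

$$b(\sigma')=q^{-1/2}\sum_{i=1}^q\omega_i\,e(g,\rho,i,\psi(i)),\qquad
\omega_i=\begin{cases}\sqrt{k_{j+1}/k_j},&i\in S,\\[2pt] \sqrt{(q-k_{j+1})/(q-k_j)},&i\notin S.\end{cases}$$

This vector depends only on $\sigma'$. Before the last transition, $\psi$ is recovered by interpolation from $\psi|_S$ and $\psi'(0)$. In the last transition, the weights outside $S$ vanish.

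We check the hypotheses of Lemma 7 for the states at time $g+1$. The families $a$ and $b$ lie in orthogonal subspaces. Every $a$ has norm 1. Every $b$ has norm 1, except when $j=0$, where the common norm is $\sqrt{1-1/q}$. For the distances there are two cases.

- If two states have different records $\rho'$, their vectors $a$ are orthogonal. Their vectors $b$ have nonnegative entries, so they are at squared distance at most 2.
- If two distinct states have the same $\rho'$, their polynomials $\psi'$ agree in at most $k_{j+1}$ positions. Their vectors $a$ are thus at squared distance at least $2(q-k_{j+1})/q$. Their vectors $b$ agree on $S$, so they are at squared distance at most this number.

Averaging over $S$ gives

$$\mathbb E[b(\sigma')\mid\sigma]=\gamma_j\,a(\sigma),\qquad
\gamma_j=\frac{\sqrt{k_jk_{j+1}}+\sqrt{(q-k_j)(q-k_{j+1})}}q.\tag{6}$$

Moreover,

$$2q(1-\gamma_j)=\big(\sqrt{k_{j+1}}-\sqrt{k_j}\big)^2+\big(\sqrt{q-k_j}-\sqrt{q-k_{j+1}}\big)^2.$$

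For $j<m$, the first difference is 1 and the second is at most $(2j+1)/(2m)\le1$. The case $j\ge m$ is symmetric. Hence $1-1/q\le\gamma_j\le1$.

**Step 3: the losses.** For $1\le g\le2mK$, let $\xi_t=\sigma_g$ on the $q$ levels $(g-1)q<t\le gq$. These fill $T_0=2mKq=4m^3K$ levels, and later contexts are constant. At level $T_0+1$, the loss is the convex indicator of the point $a(\sigma_{2mK})$. At deeper levels it is the indicator of 0.

Set $A_{T_0+1}=1$ and $A_t=\beta\cos\varphi\,A_{t+1}$, with an extra factor $\gamma_j$ whenever level $t+1$ begins with a transition out of phase $j$. At level $t=gq-i+1$, where $1\le i\le q$, let the loss be the indicator of $A_t\operatorname{conv}\{z_\sigma^i\}$. Here $z^i_\sigma$ is built as in Lemma 7 from the states at time $g$.

We claim that $y_t^\star=A_tz^i_{\sigma_g}$. By backward induction, using (6) at the transitions,

$$\beta\,\mathbb E_ty^\star_{t+1}=\frac{A_t}{\cos\varphi}\,z^{i-1}_{\sigma_g}.$$

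Lemma 7 then gives the claim. In particular $|y_t^\star|\le1$, so $D=\sqrt T$ is valid. All losses except the one at level $T_0+1$ are deterministic and common to the two instances.

**Step 4: the size of the signal.** Since $k_0=0$, we have $b(\sigma_1)=\gamma_0a(\sigma_0)$. Thus $y_1^\star=A\,a(\sigma_0)$, where

$$A=\Big((\beta\cos\varphi)^{2mq}\prod_{j<2m}\gamma_j\Big)^K.$$

Use $(1-1/q)^q\ge1/4$ and $\cos\varphi\ge e^{-\varphi^2}$, which holds for $\varphi\le\pi/4$. They give

$$\prod_j\gamma_j\ge4^{-1/m},\qquad(\cos\varphi)^{2mq}\ge e^{-\pi^2/(4m)}.$$

Since $\log4+\pi^2/4<4$, we obtain $A_\star\le A\le1$. The two possible vectors $a(\sigma_0)$, denoted $a_0$ and $a_1$, are orthonormal. This proves (ii).

**Step 5: shallow trees reveal nothing.** Consider a node that holds the secret of a block and has $k\ge1$ blocks beneath it. This node is the root or lies on the last level of the preceding block. Fix a finite tree of its descendants with Strahler number less than $k$. We show by induction on $k$ that the law of the observed losses does not depend on the secret.

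Among the nodes on the last level of the block, at most one has a subtree of Strahler number at least $k-1$. Indeed, two such nodes would give their common ancestor a value of at least $k$.

Given all states in the block, the subtrees of these last-level nodes are independent, and each depends only on the final record at its node. By induction, the law in every nonexceptional subtree does not depend on that record. For $k=1$ there are no nonexceptional subtrees. The exceptional subtree depends on a single final record, whose law does not depend on the secret by Step 1. This completes the induction.

Now fix the random seed of an algorithm. Its probability of building a given tree and seeing given losses is either zero or the probability of those losses on that fixed tree. Which case holds depends only on the algorithm. At loop depth less than $K$, its transcript therefore has the same law on both instances.

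**Step 6: the upper level.** Put $v=(a_0-a_1)/\sqrt2$ and $f(x,y)=\sqrt{1+(x-\langle v,y_1\rangle)^2}$. Then

$$F(x)=\sqrt{1+\big(x-(-1)^{s_0}A/\sqrt2\big)^2},$$

which completes (i). For one value of $s_0$, the event $(-1)^{s_0}\widehat x\le0$ has probability at least $1/2$. On that event, $|F'(\widehat x)|^2\ge A^2/(2+A^2)\ge A^2/3$. This proves (iii). □

### A.3 Proof of Corollary 2

For (i), take $m=\lfloor((T-1)/\Lambda_0)^{1/4}\rfloor$ and $K=\lfloor m\Lambda_0/4\rfloor$. For (ii), take $m=\lfloor(\log(1/\beta))^{-1/4}\rfloor$ and $K=\lfloor m\Lambda_0/8\rfloor$, so that $\beta^{4m^3K}\ge e^{-4K/m}$.

In both cases $m,K\ge1$, $4m^3K<T$, and $A_\star\ge e^{-\Lambda_0}=4\epsilon$. Theorem 1 excludes loop depth below $K$. An algorithm that always draws fewer than $2^K$ samples has such a depth. □

## B CONVERGENCE PROOFS

We enlarge the probability space by the internal randomness of the algorithm, which is independent of $\xi$. The operator $\mathbb E_t$ still conditions only on $\xi_{[t]}$. The statements below therefore apply to randomized iterates.

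### B.1 One Step and One Restart

**Lemma 8.** *The point $u^\star=\mathcal R(y^\star)$ satisfies $J(u^\star)=y^\star$ and $\mathcal H(u^\star)=u^\star$. For square-integrable $u,u'$,*

$$\|\mathcal H(u)-\mathcal H(u')\|_Q^2\le\|u-u'\|_Q^2-\frac2r\|J(u)-J(u')\|_Q^2.$$

*Proof.* By (2),

$$rQ(u^\star-y^\star)=G(y^\star)-PG(y^\star)\in G(y^\star)+\partial\ell(y^\star),$$

so $J(u^\star)=y^\star$. The left side is orthogonal to all adapted trajectories. Hence $\mathcal P(u^\star-y^\star)=0$ and $\mathcal H(u^\star)=u^\star$.

Put $v=J(u)-J(u')$ and $z=u-u'-v$. Equation (3), monotonicity of $\partial\ell$, and Assumption 2(i) give $r\langle z,Qv\rangle\ge|v|_Q^2$ on every path. Consequently,

$$\|\mathcal Pv+(I-\mathcal P)z\|_Q^2\le\|v\|_Q^2+\|z\|_Q^2\le\|v+z\|_Q^2-\tfrac2r\|v\|_Q^2.\qquad\square$$

**Lemma 9.** *If $y$ is adapted, then $\|\mathcal R(y)-u^\star\|_Q^2\le2\|y-y^\star\|_Q^2$.*

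*Proof.* For a scalar sequence $v$ with $v_0=0$,

$$v_t^2=\sum_{s\le t}(v_s-v_{s-1})(v_s+v_{s-1})\le2|v|\Big(\sum_s(v_s-v_{s-1})^2\Big)^{1/2}\le\sqrt\kappa\,|v|_Q^2.$$

Thus $(Q^{-1})_{tt}\le\sqrt\kappa$.

Let $\nu=(I-P)(G(y)-G(y^\star))$. Both trajectories are adapted, so $I-P$ removes the terms $G^-$:

$$\nu_t=(I-\mathbb E_t)\big[G_t^+(y_{t+1}-y_t)-G_t^+(y^\star_{t+1}-y^\star_t)\big].$$

It follows that $\|\nu\|\le\chi\|y-y^\star\|_Q$. Also, $\nu_t$ is a function of $\xi_{[t+1]}$ with $\mathbb E_t\nu_t=0$, so $\mathbb E\langle\nu_s,\nu_t\rangle=0$ for $s\ne t$. Therefore

$$\|(rQ)^{-1}\nu\|_Q^2=\frac1{r^2}\sum_t(Q^{-1})_{tt}\,\mathbb E|\nu_t|^2\le\frac{\chi^2\sqrt\kappa}{r^2}\|y-y^\star\|_Q^2=\|y-y^\star\|_Q^2.$$

Finally, $\mathcal R(y)-u^\star=(y-y^\star)+(rQ)^{-1}\nu$, and the two summands are $\|\cdot\|_Q$-orthogonal. □

### B.2 One Exact Phase

Let $u^0=\mathcal R(\mathcal Pw)$, $u^{k+1}=\mathcal H(u^k)$, and $w^+=\frac1n\sum_{k=1}^nu^k$. Telescoping Lemma 8 and applying Lemma 9 gives

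$$\sum_{k<n}\|J(u^k)-y^\star\|_Q^2\le r\|\mathcal Pw-y^\star\|_Q^2.$$

We have $\mathcal Pu^{k+1}=\mathcal PJ(u^k)$ and $n\ge4r$. Jensen's inequality yields

$$\|\mathcal Pw^+-y^\star\|_Q\le\tfrac12\|\mathcal Pw-y^\star\|_Q.\tag{7}$$

### B.3 Proof of Theorem 3

Set $M=\lceil\log_2(6\sqrt\kappa D/\epsilon)\rceil$ and $\delta=\epsilon/(4(n+2)\sqrt\kappa)$.

**Propagation of errors.** Suppose that each computed application of $\mathcal R\mathcal P$, of $\mathcal H$, and of the final $\mathcal P$ has error at most $\delta$ in $\|\cdot\|_Q$. Since $\mathcal H$ is nonexpansive, a computed phase differs from the exact phase with the same input by at most $(n+1)\delta$.

Let $e_j=\|\mathcal Pw-y^\star\|_Q$ after $j$ phases. Then $e_0\le3D$, and (7) gives

$$e_j\le3D\,2^{-j}+2(n+1)\delta.$$

Hence $\|\widehat y-y^\star\|\le\sqrt\kappa(e_M+\delta)\le\epsilon$.

The same estimates show that $\|u^k-u^\star\|_Q\le6D$ as long as all earlier errors are at most $\delta$. Also, $\|u^\star\|$ and the norms of $Q^{\pm1}$ and $C^{\pm1}$ are $Z^{O(1)}$. By induction, every input to the next operation has norm $Z^{O(1)}$, uniformly in the batch size. It remains to achieve error $\delta$ on such inputs.

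**Pathwise solves.** Starting from $y=u$, iterate

$$y\leftarrow\operatorname{prox}_{s\ell}\big(y-s[rQ(y-u)+G(y)]\big),\qquad s=\frac1{36r\kappa}.\tag{8}$$

The bracketed map is $6r$-Lipschitz and $(r/\kappa)$-strongly monotone. Thus (8) contracts to $J(u)$ with factor $(1-1/(36\kappa^2))^{1/2}$. After $Z^{O(1)}$ steps, the error is below any prescribed inverse polynomial in $Z$. Each step uses $T$ proximal evaluations.

If each proximal evaluation has root-mean-square error $\delta'$, the result changes by at most $72\kappa^2\sqrt T\delta'$. For conditional means of convex $\Gamma$-Lipschitz losses, $O(1+\Gamma^2/\delta'^2)$ stochastic subgradient steps attain this error (Nemirovski et al., 2009). This justifies the remark after Corollary 6.

**Conditional averages.** The samples defining $(\widehat Pw)_t$ are conditionally independent with mean $(Pw)_t$. Hence

$$\|\widehat Pw-Pw\|^2\le\|w\|^2/N.$$

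All maps in (4) are $Z^{O(1)}$-Lipschitz. A batch size $N=Z^{O(1)}$ therefore gives the required error $\delta$.

**Depth and cost.** The algorithm applies $\widehat P$ successively $K=M(n+2)+1=O(\chi\kappa^{1/4}\log Z)$ times. Let $W_k$ be the cost of evaluating, on one path, all quantities that involve at most $k$ applications. Then

$$W_{k+1}\le(1+TN)\big(W_k+Z^{O(1)}\big),$$

so $W_K=Z^{O(K)}$.

By induction, such an evaluation attaches to its input path only subtrees of Strahler number at most $k-1$, and none when $k=0$. The path together with these subtrees has Strahler number at most $k$. □

## C PROOFS OF THE COROLLARIES

**Corollary 4.** Put $\theta=e^{-\Lambda/T}$, and rescale by

$$\tilde y_t=\theta^{-t}y_t^\star,\qquad\tilde\ell_t(y)=\theta^{-2t}\ell_t(\theta^ty).$$

Then $\tilde y$ solves (1) with losses $\tilde\ell_t$ and coefficient $\tilde\beta=\beta\theta$, and $\|\tilde y\|\le e^\Lambda D$. Undoing the rescaling does not increase errors.

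Let $(By)_t=y_t-\tilde\beta y_{t+1}$. With $y_0=y_{T+1}=0$,

$$\langle y,By\rangle=(1-\tilde\beta)|y|^2+\frac{\tilde\beta}2\sum_{t=0}^T|y_{t+1}-y_t|^2.$$

The last sum is at most $4|y|^2$. Thus $4\langle y,By\rangle$ dominates both that sum and $(1-\tilde\beta)|y|^2$. Consequently, $G=8B$ satisfies Assumption 2 with

$$\chi=16,\qquad\kappa=\frac1{1-\tilde\beta}\le\min\Big\{1+\frac T\Lambda,\frac1{1-\beta}\Big\}.$$

The trajectory $\tilde y$ solves (2) with this $G$ and losses $8\tilde\ell_t$. Since $\log Z=O(\Lambda)$, Theorem 3 gives the claim. □

**Corollary 5.** Let $G$ be twice the gradient of $\sum_t[h_t(y_t-y_{t-1})+\frac\mu2|y_t|^2]$. The subdifferential of a convex integral functional on $L^2$ consists of the square-integrable pointwise subgradients (Rockafellar, 1971). Hence optimality in (5) is (2) with losses $2\ell_t$.

The map $G$ has the form in Assumption 2(ii), with $G_t^+=-2\nabla h_{t+1}$ for $t<T$. It is $10L_h$-Lipschitz, and $\|G(0)\|\le4D$. For $v=y-y'$,

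$$\langle G(y)-G(y'),v\rangle\ge2\sum_t|v_t-v_{t-1}|^2+2\mu|v|^2,\qquad|v|^2\le T^2\sum_t|v_t-v_{t-1}|^2.$$

Theorem 3 therefore applies with $\chi=10L_h$ and $\kappa=\min\{T^2,1/\mu\}$. □

**Corollary 6.** Put $\eta=\epsilon^2/(8d_xL)$. With response error $\eta/2$, the estimator $f(x,\widehat y;\xi)$ has bias at most $\eta/2$ and variance at most 4. An average of $\lceil16/\eta^2\rceil$ independent copies estimates $F(x)$ with root-mean-square error at most $\eta$.

Forward differences with step $2\sqrt{\eta/L}$ then give an estimate $\widehat g$ satisfying

$$\mathbb E|\widehat g-\nabla F(x)|^2\le4d_xL\eta=\epsilon^2/2.$$

By smoothness,

$$F(x-\widehat g/L)\le F(x)-\frac{|\nabla F(x)|^2}{2L}+\frac{|\widehat g-\nabla F(x)|^2}{2L}.$$

A uniformly chosen iterate among $\lceil4L\Delta/\epsilon^2\rceil$ such steps satisfies $\mathbb E|\nabla F(\widehat x)|^2\le\epsilon^2$. Every call starts from a fresh path at the root, so the loop depth increases by at most one.

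Under the stated bounds on $D,d_x,L,\Delta$ and $\epsilon$, the logarithm $\Lambda$ in Corollary 4 is $\Theta(\log(1/\epsilon))$ and is $O(T)$. Its depth bound therefore matches Corollary 2(i). At $\epsilon=T^{-c}$, both sample bounds are $\exp(T^{1/4+o(1)})$. □
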